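# The conditional mode with an unknown functional index and responses missing at random given the index: an identification threshold and the exact minimax risk for Gaussian curves and errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the conditional mode in a single functional index model whose index is unknown and whose responses are missing at random given the index only. The curves are Gaussian with known covariance, the link is smooth with variance bounded below, and the errors are additive with a known density. Given the index, a response is observed with probability at least $p$. For standard normal errors, the mode is identified if and only if $p\ge 1/2$. For $1/2<p<1$, its minimax $L^2$ risk is asymptotic to $c_p/\sqrt{8\log n}$, where $2e^{c_p^2/2}(1-\Phi(c_p))=2p-1$. At $p=1/2$, the risk is of order $(\log n)^{-1/4}$. For logistic, Laplace or Student errors, identification fails for every $p<1$. Under this missingness hypothesis, the polynomial rates known for a given index therefore cannot be extended to an estimated one.

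**Keywords:** conditional mode, functional single index, missing at random, identification, minimax risk

**JEL:** C13, C14, C24

## 1. Introduction

A single functional index model summarises a curve $X$ by one projection $U=\langle\theta,X\rangle$. Suppose that the response $Y$ is seen only when an indicator $\delta$ equals one. Mekkaoui, Kadiri and Rabhi (2023) estimate the conditional mode of $Y$ under the hypothesis

$$\mathbb P(\delta=1\mid U,Y)=\mathbb P(\delta=1\mid U).\tag{1}$$

Their convergence rates and confidence intervals concern a given $\theta$, and for Gaussian curves the rates are polynomial. For practical use, they suggest choosing $\theta$ by cross-validation or principal components. We ask how much of this theory can survive when $\theta$ is chosen from the data.

The difficulty is that (1) itself involves the unknown direction. It allows $\delta$ to depend on $Y$ jointly with the rest of the curve, provided that this dependence averages out given $U$. We construct observations that satisfy both the single index model and (1) along two different directions, with two different conditional modes.

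For Gaussian curves and standard normal errors, we determine the cost of this ambiguity over the smooth class of Section 3. Let $p$ be the lower bound on the probability in (1).

| Response probability | Minimax $L^2$ risk for the conditional mode |
|---|---|
| $1/2<p<1$ | $(c_p+o(1))/\sqrt{8\log n}$ |
| $p=1/2$ | of order $(\log n)^{-1/4}$ |
| $0<p<1/2$ | bounded away from zero |

The lower bounds hold even if $\delta$ is known to be independent of $(U,Y)$. The upper bounds need only $\mathbb P(\delta=1\mid U,Y)\ge p$. For $p>1/2$, the conditional independence in (1) thus improves neither the rate nor the constant.

The lower bounds concern hypothesis (1). They do not apply when $\delta$ and $Y$ are assumed independent given the whole curve, as they are in the simulations of Mekkaoui et al. (2023).

## 2. Literature review

Ferraty et al. (2013) and Ling et al. (2016) estimated a mean and a conditional mode, respectively, under missingness at random given the whole curve. Single index versions of these problems were studied by Mekki et al. (2021), Mekkaoui et al. (2023) and Allal et al. (2024). For complete data, Chen et al. (2011) obtained polynomial prediction rates with an unknown functional index.

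The closest results concern the realisable contamination model of Ma et al. (2024). They showed that Gaussian tails permit consistent estimation under non-ignorable missingness, at the rate $(\log n)^{-1/2}$ for a mean, and they also treated linear regression. Verchand et al. (2026) proved a lower bound of this order for linear regression and gave a nearly optimal algorithm. Ma et al. (2026) studied confidence intervals for a mean. We borrow from these works the idea of using extreme responses, which also appears in D'Haultfœuille and Maurel (2013).

Realisable contamination bounds the observation probability below given *all* the variables, and any positive bound gives consistency in these Gaussian models. Its upper bounds do not cover our model, in which $\mathbb P(\delta=1\mid X,Y)$ may vanish. Its lower bounds do not transfer either, since their mechanisms are not required to satisfy (1). To our knowledge, the threshold, the critical rate and the exact constant obtained here are new.

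Imposing (1) along two directions is a problem of prescribed marginals under a capacity constraint. The duality we use for it goes back to Kellerer (1961); see also Korman and McCann (2015). We verify the dual condition through positive definiteness.

Section 3 gives the model and the estimator. Section 4 treats identification. Section 5 establishes the minimax risk and a consequence for confidence intervals.

## 3. Model and estimator

### 3.1. The functional framework

Throughout, $Z$ is standard normal, with density $\varphi$, distribution function $\Phi$ and tail $\bar\Phi=1-\Phi$. We observe $n$ independent copies of $(X,\delta,\delta Y)$, where

$$Y=r(U)+\varepsilon,\qquad U=\langle\theta,X\rangle .$$

**(H1)** $X$ is a centred Gaussian element of a separable Hilbert space $\mathcal H$. Its covariance operator $\Gamma$ is known, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, eigenvectors $e_j$, and $\lambda_2>0$. For a fixed $B\ge\lambda_2^{-1/2}$, the index belongs to
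$$\Theta=\{\theta:\langle\Gamma\theta,\theta\rangle=1,\ \|\theta\|_{\mathcal H}\le B\}.$$
In particular, $U$ is standard normal.

**(H2)** $\varepsilon$ is independent of $X$. Its density $g$ is known, positive and locally Lipschitz. It increases strictly on $(-\infty,0]$ and decreases strictly on $[0,\infty)$.

**(H3)** For a fixed $L\ge6$, the link belongs to the class $\mathcal R$ of functions such that $|r(0)|\le L$, $|r'|\le L$, $r'$ is $L$-Lipschitz, and $\operatorname{Var}r(Z)\ge1/L$.

The conditional mode is $M(x)=r(\langle\theta,x\rangle)$. We write $\|\cdot\|$ for the norm of $L^2(\mathbb P_X)$. Replacing $(\theta,r)$ by $(-\theta,r(-\,\cdot))$ changes nothing, so two indices under comparison may be taken to have non-negative correlation. The letters $c,C$ denote positive constants that do not depend on $n$.

### 3.2. The missingness mechanism

A model is a triple $(\theta,r,\pi)$, where $\pi(x,y)=\mathbb P(\delta=1\mid X=x,Y=y)$. For $0<p<1$, define

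$$\mathcal P_p^-=\{\mathbb P(\delta=1\mid U,Y)=p\ \text{ a.s.}\},\qquad \mathcal P_p^+=\{\mathbb P(\delta=1\mid U,Y)\ge p\ \text{ a.s.}\}.$$

**(H4)** The class $\mathcal P$ of models satisfies $\mathcal P_p^-\subset\mathcal P\subset\mathcal P_p^+$.

The main example is the class defined by (1) with a continuous response probability in $[p,1)$.

We call $M$ *identified* if any two members of $\mathcal P$ with the same law of $(X,\delta,\delta Y)$ have the same $M$, $\mathbb P_X$-almost surely. The minimax risk is

$$R_n=\inf_{\widehat M}\sup_{\mathcal P}\mathbb E\|\widehat M-M\|.$$

### 3.3. The estimator

Here $\varepsilon$ is standard normal and $n$ is large. The estimator uses $\Gamma,B,L$ and $p$, and we make no claim about its computational cost. Define $T$ and $\tau$ by

$$n\bar\Phi(T)=e^{\sqrt{\log n}},\qquad \tau=T^{-14},$$

so that $T\sim\sqrt{2\log n}$. For $m=(\theta,r)$, let $U_m$ and $M_m$ be the corresponding projection and mode.

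Choose a finite set $\mathcal N\subset\Theta\times\mathcal R$ with $\log|\mathcal N|\le T^C$ such that every true parameter has an approximant $m\in\mathcal N$ satisfying

$$\mathbb P\big(|U_m-U|+|M_m-M|>T^{-16}\big)\le n^{-2}.\tag{2}$$

Such a set exists. Since $\lambda_d\le\operatorname{tr}\Gamma/d$, the $\eta$-entropy of $\Theta$ for the seminorm $\|\Gamma^{1/2}\cdot\|_{\mathcal H}$ is at most $C\eta^{-2}\log(1/\eta)$. The $\eta$-entropy of $\mathcal R$ for the supremum norm on $[-3T,3T]$ is at most $CT/\eta$. Take $\eta=T^{-18}$ and use $\mathbb P(|Z|>3T)=o(n^{-2})$.

Let $J$ range over the intervals $[jT^{-3},(j+1)T^{-3}]$ with integer $|j|\le T^4$. Let $\mathcal S$ consist of the intersections of one set $\{U_m\in J\}$ with at most $T$ sets of the form $\{M_{m'}\le M_{m''}\}$ or $\{M_{m'}<M_{m''}\}$, with all parameters in $\mathcal N$. Then $\log|\mathcal S|\le T^C$. For $\varsigma=\pm1$, put

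$$N(m,\varsigma,S)=\frac1{n\bar\Phi(T)}\sum_{i=1}^n\delta_i\,\mathbf 1\{X_i\in S,\ \varsigma(Y_i-M_m(X_i))>T\}.$$

A parameter $m\in\mathcal N$ is *accepted* if, for both signs $\varsigma$:

- **(A1)** $N(m,\varsigma,\{U_m\in J\})\ge p\,\mathbb P(Z\in J)-\tau$ for every $J$;
- **(A2)** $N(m',\varsigma,S)\le\mathbb E\big[\mathbf 1_S\,e^{-T|M_{m'}-M_m|}\big]+\tau$ for every $m'\in\mathcal N$ and every $S\in\mathcal S$ on which $\varsigma(M_{m'}-M_m)\ge0$.

The first condition asks for enough extreme residuals along the candidate index. The second forbids more extreme responses than the candidate could have generated.

The estimator $\widehat M$ is the centre of the smallest ball in $L^2(\mathbb P_X)$ containing all accepted $M_m$. It is zero if no parameter is accepted.

## 4. Identification

**THEOREM 1:** Assume (H1)–(H4).

(i) If $p<1/2$, then $M$ is not identified.

(ii) If $\log g$ is Lipschitz on $\mathbb R$, then $M$ is not identified for any $p<1$.

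(iii) Suppose that $\mathbb P(\varsigma\varepsilon>t+a)/\mathbb P(\varsigma\varepsilon>t)\to0$ as $t\to\infty$, for every $a>0$ and both signs $\varsigma$. If $p\ge1/2$, then $M$ is identified.

Part (ii) covers logistic, Laplace and Student errors. Part (iii) covers normal errors.

**PROOF:** We introduce some notation and then prove four lemmas.

Take $\theta_1,\theta^\perp\in\operatorname{span}(e_1,e_2)$, orthonormal for $\langle\Gamma\cdot,\cdot\rangle$. For $0<s\le1/2$, put $\rho=\sqrt{1-s^2}$ and $\theta_2=\rho\theta_1+s\theta^\perp$. Both indices belong to $\Theta$, and their projections $(U_1,U_2)$ have the symmetric density

$$\gamma(u,v)=\frac1{2\pi s}\exp\Big(-\frac{\rho(u-v)^2}{2s^2}-\frac{u^2+v^2}{2(1+\rho)}\Big).\tag{3}$$

Given $U_1=u$, the variable $U_2$ has the law of $V_u=\rho u+sZ$. We use the links

$$r_0(u)=\sin\big(\max(-\tfrac\pi2,\min(u,\tfrac\pi2))\big),\qquad r_K(u)=K\tanh(u/K)\quad(K\ge1),$$

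which belong to $\mathcal R$. For a chosen link $r$, set

$$f_y(u)=g(y-r(u)),\qquad b_y(u,v)=\min\{f_y(u),f_y(v)\}\,\gamma(u,v).$$

An integrable symmetric kernel $\kappa$ is *positive definite* if $\iint h(u)h(v)\kappa(u,v)\,du\,dv\ge0$ for all bounded Borel $h$. By (3), $\gamma$ is positive definite. So is $b_y$, because $\min(a,b)=\int_0^\infty\mathbf 1\{a>t\}\mathbf 1\{b>t\}\,dt$ for $a,b\ge0$.

Call $y$ *balanced* if there are a positive definite kernel $0\le\kappa\le b_y$ and numbers $\bar a,\eta\ge0$ such that

$$\sup_u\Big|\frac{\int\kappa(u,v)\,dv}{f_y(u)\varphi(u)}-\bar a\Big|\le\eta,\qquad p\le\bar a-2\eta.\tag{4}$$

The first lemma turns this approximate marginal condition into an exact one.

**LEMMA 1:** Let $\mathcal Y$ be a Borel set of balanced values. There are two members of $\mathcal P_p^-$, with link $r$ and indices $\theta_1,\theta_2$, whose laws of $(X,\delta,\delta Y)$ are at total variation distance at most $\sup_u\mathbb P(r(u)+\varepsilon\notin\mathcal Y)$.

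**PROOF:** We first show that, for balanced $y$ and bounded Borel $h$,

$$\frac12\iint\big(h(u)+h(v)\big)_+b_y(u,v)\,du\,dv\ \ge\ p\int hf_y\varphi.\tag{5}$$

It suffices to prove this with $\kappa$ in place of $b_y$. Put $h_t=\mathbf 1\{h>t\}-\mathbf 1\{h<-t\}$. Then
$$h=\int_0^\infty h_t\,dt,\qquad (h(u)+h(v))_+=\int_0^\infty(h_t(u)+h_t(v))_+\,dt .$$
We may therefore take $h=\mathbf 1_{E_+}-\mathbf 1_{E_-}$, where $E_+$ and $E_-$ are disjoint and not both null.

Write $\alpha_\pm=\iint_{E_\pm\times\mathbb R}\kappa$, $\ x=\iint_{E_+\times E_-}\kappa$ and $\nu_\pm=\int_{E_\pm}f_y\varphi$. The left side of (5), with $\kappa$, equals $\alpha_+-x$. The Cauchy–Schwarz inequality for $\kappa$ gives $x^2\le(\alpha_+-x)(\alpha_--x)$, and hence

$$\alpha_+-x\ge\frac{\alpha_+^2}{\alpha_++\alpha_-}.$$

By (4) and the inequality $4ab\le(a+b)^2$,

$$(\alpha_++\alpha_-)(\nu_+-\nu_-)\le(\alpha_++\alpha_-)\Big(\frac{\alpha_+}{\bar a-\eta}-\frac{\alpha_-}{\bar a+\eta}\Big)\le\frac{\alpha_+^2}{(\bar a-\eta)(1-\eta^2/\bar a^2)}\le\frac{\alpha_+^2}{p}.$$

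This proves (5).

Now consider the functions $(u,y)\mapsto\int k(u,v,y)b_y(u,v)\,dv$, where $k:\mathbb R^2\times\mathcal Y\to[0,1]$ is measurable and symmetric in $(u,v)$. They form a convex subset of $L^1(\mathbb R\times\mathcal Y)$. This subset is weakly compact, being the continuous image of a weak\* compact set. Its support function at $h\in L^\infty(\mathbb R\times\mathcal Y)$ is the integral over $y$ of the left side of (5). By the Hahn–Banach theorem, it contains $pf_y(u)\varphi(u)$. Fix a corresponding $k$.

With $u_i=\langle\theta_i,x\rangle$, define

$$\pi_i(x,y)=k(u_1,u_2,y)\,\frac{\min\{f_y(u_1),f_y(u_2)\}}{f_y(u_i)}\quad\text{for }y\in\mathcal Y,$$

and $\pi_i=p$ elsewhere. In model $i$, the other projection is independent of $Y$ given $U_i$. The marginal identity and the symmetry of $k$ therefore give $\mathbb P(\delta=1\mid U_i,Y)=p$.

Given $X=x$, the observed responses have sub-density $\pi_i(x,y)f_y(u_i)$. On $\mathcal Y$ this does not depend on $i$. The conditional total variation distance is thus at most the larger of the two masses outside $\mathcal Y$. ∎

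**LEMMA 2:** Let $r$ be $r_0$ or $r_K$, and let $\log g$ be $\Lambda_0$-Lipschitz on $y-r(\mathbb R)$. Then $y$ is balanced if $p\le1-C\Lambda_0s$, where $C$ depends only on $r$.

**PROOF:** Both $r'(u)$ and $ur'(u)$ are bounded. Hence
$$\mathbb E|r(V_u)-r(u)|\le s+|r(\rho u)-r(u)|\le Cs .$$
For $\kappa=b_y$, the ratio in (4) is $\mathbb E\min\{1,f_y(V_u)/f_y(u)\}$, which lies in $[1-C\Lambda_0s,1]$. Take $\bar a=1$. ∎

**LEMMA 3:** Let $r=r_0$ and $p\le1/2-2s$. Then every $y$ with $|y|\ge1$ is balanced.

**PROOF:** We use the method of images. Let $y\ge1$; the case $y\le-1$ is the same after reflecting $u$. The function $f_y$ is non-decreasing, and

$$f_y(u)=f_*+\int\mathbf 1\{t\le u\}\,\mu(dt)$$

for some $f_*>0$ and a positive measure $\mu$ on $[-\pi/2,\pi/2]$. Put

$$k_t(u,v)=\tfrac12\big(1+e^{-2\rho(u-t)(v-t)/s^2}\big)\mathbf 1\{u,v\ge t\},\qquad \kappa=\gamma\Big(\frac{f_*}2+\int k_t\,\mu(dt)\Big).$$

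Since $k_t\le\mathbf 1\{t\le\min(u,v)\}$, we have $\kappa\le b_y$.

By (3), $k_t\gamma$ has the form $w(u)w(v)[G(u-v)+G(u+v-2t)]$ with $G(z)=e^{-\rho z^2/(2s^2)}$. The bracket equals $2\mathbb E[\cos(\xi(u-t))\cos(\xi(v-t))]$ for $\xi\sim N(0,\rho/s^2)$. Hence $\kappa$ is positive definite.

For $u\ge t$, set $z=\rho(u-t)/s$ and $d=t(1-\rho)/s$. Then $|d|\le s$ and $(V_u-t)/s=z+Z-d$. If $d$ were zero, $\mathbb Ek_t(u,V_u)$ would equal

$$\tfrac12\mathbb E\big[(1+e^{-2z(z+Z)})\mathbf 1\{Z\ge-z\}\big]=\tfrac12\big(\Phi(z)+\bar\Phi(z)\big)=\tfrac12 .$$

Shifting $Z$ by $d$ changes the expectation of a $[0,1]$-valued function by at most $|d|$. So (4) holds with $\bar a=1/2$ and $\eta=s$. ∎

**LEMMA 4:** Let $r,\tilde r\in\mathcal R$, $\rho\in[0,1]$ and $s=\sqrt{1-\rho^2}$. Suppose that, for every $u$, $r(u)$ is a median of $\tilde r(\rho u+sZ)$ and $\tilde r(u)$ is a median of $r(\rho u+sZ)$. Then $\rho=1$ and $r=\tilde r$.

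**PROOF:** A continuous function of $Z$ has connected support, so its median is unique. The variables $\tilde r(\rho u+sZ)$ and $\tilde r(\rho v+sZ)$ differ by at most $\rho\operatorname{Lip}(\tilde r)|u-v|$, and so do their medians. Therefore
$$\operatorname{Lip}(r)\le\rho\operatorname{Lip}(\tilde r)\le\rho^2\operatorname{Lip}(r).$$
As $r$ is not constant, $\rho=1$, and then $r=\tilde r$. ∎

We now complete the proof of Theorem 1. For (i), take $r_0$ and a small $s$. Lemma 2 covers $|y|\le1$ and Lemma 3 covers the other values. Lemma 1 with $\mathcal Y=\mathbb R$ then gives the same observed law for the distinct modes $r_0(U_1)$ and $r_0(U_2)$. For (ii), Lemma 2 alone covers all $y$.

For (iii), let two models with modes $M=r(U)$ and $\tilde M=\tilde r(\tilde U)$ have the same observed law. Write $\bar G(t)=\mathbb P(\varepsilon>t)$. For every Borel set $A$,

$$p\,\mathbb P(U\in A)\bar G(t)\le\mathbb P(\delta=1,\,U\in A,\,Y>M+t)\le\mathbb E\big[\mathbf 1\{U\in A\}\min\{\bar G(t),\bar G(t+M-\tilde M)\}\big].$$

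Divide by $\bar G(t)$ and let $t\to\infty$. With $\rho$ the correlation of $U$ and $\tilde U$, this gives $\mathbb P(\tilde r(\rho u+sZ)\ge r(u))\ge1/2$ for almost every $u$. Upper semicontinuity extends it to every $u$. The lower tail gives the same bound with $\le$ inside the probability. The two models can be interchanged, so Lemma 4 applies. ∎

## 5. Asymptotic study

Put
$$\psi(c)=\mathbb Ee^{-c|Z|}=2e^{c^2/2}\bar\Phi(c),\qquad c\ge0.$$
This function decreases strictly from $1$ to $0$, and $\psi(c)\sim\sqrt{2/\pi}/c$ at infinity. For $1/2<p<1$, define $c_p$ by $\psi(c_p)=2p-1$.

**THEOREM 2:** Assume (H1)–(H4), with $\varepsilon$ standard normal and $p$ fixed.

(i) If $1/2<p<1$, then $\displaystyle\lim_{n\to\infty}\sqrt{8\log n}\;R_n=c_p$.

(ii) If $p=1/2$, then $c(\log n)^{-1/4}\le R_n\le C(\log n)^{-1/4}$ for large $n$.

(iii) If $p<1/2$, then $\inf_nR_n>0$.

The estimator of Section 3.3 attains the upper bounds in (i) and (ii).

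**PROOF:** We prove the lower bounds over $\mathcal P_p^-$ and the upper bounds over $\mathcal P_p^+$.

### 5.1. Lower bounds

When $p\ge1/2$, Theorem 1 prevents us from matching two observed laws exactly. We can still match them on the range of responses that a sample of size $n$ reaches.

**LEMMA 5:** Let $g=\varphi$ and $r=r_K$. There are $s_K,C>0$, depending only on $K$, with the following property. If $s\le s_K$, $\Lambda s^2\le1$ and

$$p\le\tfrac12+\tfrac12e^{-C\Lambda s^2}\psi(\Lambda s)-Cs,\tag{6}$$

then every $y$ with $K+1\le|y|\le\Lambda-K$ is balanced.

**PROOF:** By symmetry, let $y>0$. Put $F=\log f_y$, so that $F'=(y-r)r'$ with $1\le y-r\le\Lambda$. We have $0<r'\le\min(1,4e^{-2|u|/K})$ and $|r''|\le2r'$. Therefore

$$0<F'\le\Lambda r',\qquad |F''|\le3F'.\tag{7}$$

Set $\ell=F(V_u)-F(u)$ and $a(u)=\mathbb E\min(1,e^\ell)$.

*Step 1: a lower bound for $a$.* Let $\zeta=|F(u)-F(\rho u)|$. By (7), $\zeta\le4\Lambda s^2|u|e^{-|u|/K}$. Hence $\zeta\le C\Lambda s^2$ and $|u|\zeta\le C$.

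On $\{Z<0\}$ we have $\ell\ge-\zeta-\Lambda s|Z|$. On $\{Z\ge0\}$ we have $\ell\ge-\zeta$, and $\ell\ge0$ as soon as $Z\ge s|u|$. Thus $a(u)\ge\frac12e^{-\zeta}\psi(\Lambda s)+\frac12-s|u|\zeta$, and

$$\bar a:=\inf_ua(u)\ge\tfrac12+\tfrac12e^{-C\Lambda s^2}\psi(\Lambda s)-Cs.\tag{8}$$

In particular, $\bar a\ge1/4$ for small $s$.

*Step 2: $a$ varies slowly.* We claim that

$$\sup_u\mathbb E|a(V_u)-a(u)|\le Cs.\tag{9}$$

For fixed $Z$, (7) gives $|\partial_u\ell|=|\rho F'(V_u)-F'(u)|\le3|\ell|+1$. Since $(3x+1)e^{-x}\le2$ for $x\ge0$, the function $a$ is 2-Lipschitz. This proves the bound in (9) for $|u|\le1/s$, because then $\mathbb E|V_u-u|\le2s$.

If $|v|\ge1/(2s)$, then $V_v/v\ge1/2$ outside an event of probability at most $Cs$. When $V_v/v\ge1/2$,
$$|F(V_v)-F(v)|\le s^{-2}\int_{1/(4s)}^\infty r'\le Cs .$$
So $1-a(v)\le Cs$ for all such $v$. For $|u|>1/s$, this applies to $v=u$ and, outside an event of probability at most $Cs$, to $v=V_u$. This proves (9).

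*Step 3: rescaling.* Let $w=\sqrt{\bar a/a}\le1$ and $\kappa(u,v)=w(u)w(v)b_y(u,v)$. This kernel is positive definite. Its ratio in (4) is $w(u)\mathbb E[\min(1,e^\ell)w(V_u)]$. That ratio differs from $w(u)^2a(u)=\bar a$ by at most

$$\mathbb E|w(V_u)-w(u)|\le2\,\mathbb E|a(V_u)-a(u)|\le Cs.$$

Together with (8), this proves the lemma. ∎

We use Le Cam's two-point bound. If the laws of one observation under two models are at total variation distance $v$, then

$$R_n\ge\tfrac12\|M_1-M_2\|\,(1-nv).\tag{10}$$

To see this, integrate $\|\widehat M-M_1\|+\|\widehat M-M_2\|\ge\|M_1-M_2\|$ against the minimum of the two sample laws. Part (iii) follows from Theorem 1(i).

For the other parts, fix $K$ and put
$$\Lambda=\sqrt{2\log n}+2K,\qquad \mathcal Y=\{|y|\le\Lambda-K\}.$$
Suppose that $s=s_n\to0$ satisfies the conditions of Lemma 5. By Lemmas 2 and 5, all of $\mathcal Y$ is balanced for large $n$. Lemma 1 gives $v\le2\bar\Phi(\sqrt{2\log n})=o(1/n)$. By dominated convergence,

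$$\|M_1-M_2\|\sim s\,\big(\mathbb E\,r_K'(Z)^2\big)^{1/2}.$$

If $p>1/2$, take $s=c/\Lambda$ with $0<c<c_p$. Then (6) holds for large $n$, and (10) gives
$$\liminf_{n\to\infty}\sqrt{8\log n}\,R_n\ge c\,\big(\mathbb E\,r_K'(Z)^2\big)^{1/2}.$$
Let $c\uparrow c_p$ and $K\to\infty$.

If $p=1/2$, take $K=1$ and $s=c/\sqrt\Lambda$ with $c\le1$. Condition (6) becomes
$$\tfrac12e^{-Cc^2}\psi(c\sqrt\Lambda)\ge Cc/\sqrt\Lambda .$$
For a small fixed $c$, this holds for large $n$. Hence $R_n\ge c'(\log n)^{-1/4}$.

### 5.2. Upper bounds

**LEMMA 6:** For large $n$, uniformly over $\mathcal P_p^+$, the approximant $m$ in (2) is accepted with probability at least $1-1/n$.

**PROOF:** Put $\beta=T^{-16}$. We have $\bar\Phi(T\pm\beta)/\bar\Phi(T)=1+O(T\beta)$ and $n^{-2}/\bar\Phi(T)\le1/n$.

Let $J^-$ be $J$ shortened by $\beta$ at each end. The event $\{U\in J^-,\ \varsigma\varepsilon>T+\beta\}$ depends only on $(U,Y)$, so given this event $\delta=1$ has probability at least $p$. By (2), the statistic in (A1) has mean at least $p\,\mathbb P(Z\in J)-CT\beta$.

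For (A2), put $D=|M_{m'}-M_m|$. Outside the exceptional event in (2), a counted observation has $\varsigma\varepsilon>T-\beta+D$. Moreover,

$$\bar\Phi(T-\beta+D)\le\bar\Phi(T-\beta)e^{-(T-\beta)D}\le\bar\Phi(T-\beta)(e^{-TD}+\beta).$$

The statistic therefore has mean at most $\mathbb E[\mathbf 1_Se^{-TD}]+CT\beta$.

We have $T\beta=o(\tau)$. All these means are at most 2, since the statistics in (A1) also occur in (A2) with $m'=m$. By Bernstein's inequality for binomial variables, each statistic deviates from its mean by more than $\tau/2$ with probability at most $2\exp(-c\tau^2e^{\sqrt{\log n}})$. There are at most $\exp(T^C)$ statistics, and $e^{\sqrt{\log n}}$ exceeds every power of $T$. A union bound completes the proof. ∎

The next two lemmas hold for every sample, with constants that do not depend on it. Put $u_n=4\sqrt{\log T}$.

**LEMMA 7:** Let $m_1,\dots,m_k$ be accepted, with $k\le T$, projections $U_l$ and modes $M_l$. For both signs and all $|u|\le u_n$,

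$$\mathbb E\Big[\exp\big(-T\max_l\varsigma(M_1-M_l)\big)\,\Big|\,U_1=u\Big]\ge p-CT^{-2}.\tag{11}$$

**PROOF:** Call the left side $G(u)$, and let $J$ contain $u$. Partition $\{U_1\in J\}$ into sets $S_l\in\mathcal S$ according to the first index attaining the maximum. Apply (A2) for $m_l$ on $S_l$ with $m'=m_1$, sum over $l$, and compare with (A1) for $m_1$. This gives

$$\int_JG\varphi\ge p\,\mathbb P(Z\in J)-(k+1)\tau .$$

Write $U_l=\rho_lU_1+W_l$, where $|\rho_l|\le1$ and $(W_l)$ is independent of $U_1$. This shows that $G$ is $2LT$-Lipschitz. Since $J$ has length $T^{-3}$ and $\mathbb P(Z\in J)\ge cT^{-11}$, (11) follows. ∎

**LEMMA 8:** Put $v_n=T^{-1}$ if $p>1/2$, and $v_n=T^{-1/2}$ if $p=1/2$. Let $(\theta,r)$ and $(\tilde\theta,\tilde r)$ be accepted. Let $\rho$ be the correlation of their projections and $s=\sqrt{1-\rho^2}$. Then, for large $n$,

$$s\le Cv_n,\qquad\|M-\tilde M\|\le Cv_n .$$

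**PROOF:** We use only (11), which is invariant under sign changes of the indices, so we take $\rho\ge0$. Suppose that $s/v_n\to\infty$ along a sequence of such pairs.

By the Arzelà–Ascoli theorem, we may assume that $\rho$ converges and that both links converge in $C^1$ on compact sets to members of $\mathcal R$. In (11), replace $T$ in the exponent by a fixed $t$, which only increases the left side. Pass to the limit in $n$, then let $t\to\infty$. The limits satisfy the median conditions of Lemma 4. Hence $s\to0$ and the two limiting links coincide.

Choose $u_0\ne0$ at which the common limit has non-zero derivative. For some $c_0,\eta>0$ and large $n$, both $|r'|$ and $|\tilde r'|$ are at least $c_0$ on $[u_0-2\eta,u_0+2\eta]$. Put

$$D=\tilde r(\rho u+sZ)-r(u),\qquad\Delta(u)=\tilde r(\rho u)-r(u).$$

Let $u\in\{u_0,\rho u_0\}$. On $\{s|Z|\le\eta\}$, the variable $D$ is a monotone function of $Z$ whose slope has absolute value between $c_0s$ and $Ls$. Therefore

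$$\mathbb Ee^{-T|D|}\le C\omega,\qquad\text{where }\ \omega=\frac1{Ts}+s^2\to0.\tag{12}$$

Adding (11) for the two signs gives $1+\mathbb Ee^{-T|D|}\ge2p-o(1)$. For $p>1/2$, this contradicts (12).

For $p=1/2$, (11) and (12) give $\mathbb P(\varsigma D\ge0)\ge1/2-C\omega$ for both signs. If $\Delta(u)\ne0$ and $\varsigma$ has the opposite sign, monotonicity gives
$$\mathbb P(\varsigma D\ge0)\le\bar\Phi\big(|\Delta(u)|/(Ls)\big)+Cs^2 .$$
Hence $|\Delta(u)|\le Cs\omega$. Use this at $u_0$, and again at $\rho u_0$ with the links interchanged:

$$c_0|u_0|s^2\le|r(u_0)-r(\rho^2u_0)|\le C\big(T^{-1}+s^3\big).$$

This contradicts $s\to0$ and $Ts^2\to\infty$. The bound on $s$ is proved.

For the second bound, let $|u|\le u_n$. If $|\Delta(u)|>2Ls+2/T$, then for one sign the left side of (11) is at most $\mathbb P(|Z|>2)+e^{-2}<1/4$, which is impossible. So $\mathbb ED^2\le C(s+1/T)^2$. The fourth moments of the modes are uniformly bounded. The region $|U|>u_n$ therefore contributes at most $C\,\mathbb P(|Z|>u_n)^{1/2}\le CT^{-4}$ to $\|M-\tilde M\|^2$. ∎

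A bound on the diameter does not give the exact constant, because the smallest ball containing a set can have radius larger than half its diameter. The next inequality controls many accepted parameters at once. For $A\in\mathbb R^k$ with coordinate average $\bar A$, write

$$\operatorname{osc}A=\max_lA_l-\min_lA_l,\qquad Q(A)=\frac1k\sum_l(A_l-\bar A)^2 .$$

**LEMMA 9:** Every Gaussian vector $A$, centred or not, satisfies
$$\mathbb Ee^{-\operatorname{osc}A}\le\psi\big(2\sqrt{\mathbb EQ(A)}\big).$$

**PROOF:** Write $Q=Q(A)$. Popoviciu's variance inequality gives $\operatorname{osc}A\ge2\sqrt Q$. After an orthogonal change of coordinates, $Q=\sum_j\xi_j^2$ with independent $\xi_j\sim N(\mu_j,\sigma_j^2)$. For $t\ge0$,

$$\big(\mathbb Ee^{-t\xi_j^2}\big)^{-2}=(1+2t\sigma_j^2)\exp\Big(\frac{2t\mu_j^2}{1+2t\sigma_j^2}\Big)\ge1+2t\,\mathbb E\xi_j^2 .$$

Multiplying over $j$ gives
$$\mathbb Ee^{-tQ}\le(1+2t\,\mathbb EQ)^{-1/2}=\mathbb Ee^{-t(\mathbb EQ)Z^2}.$$
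The function $e^{-2\sqrt x}$ is the Laplace transform of a Lévy distribution. Integrating in $t$ against that distribution proves the lemma. ∎

We now complete the proof of Theorem 2. Let $\varrho$ be the radius of the ball defining $\widehat M$, with $\varrho=0$ if no parameter is accepted. The centre of the smallest ball containing a finite subset of a Hilbert space is a convex combination of the points on its boundary. In particular, $\|\widehat M\|\le C$.

By (2) and the bounded fourth moments, the approximant satisfies $\|M_m-M\|=o(1/T)$. Lemma 6 then yields

$$\sup_{\mathcal P_p^+}\mathbb E\|\widehat M-M\|\le\sup\varrho+o(1/T),\tag{13}$$

where the second supremum is over all samples. For $p=1/2$, Lemma 8 gives $\varrho\le CT^{-1/2}$, which proves (ii).

Let $p>1/2$. Fix $k\ge2$ and accepted parameters $m_1,\dots,m_k$, allowing repetitions. Write $\mathbf M=(M_1,\dots,M_k)$. Add (11) for the two signs and use $e^{-a}+e^{-b}\le1+e^{-a-b}$ for $a,b\ge0$. This gives

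$$\mathbb E\big[e^{-T\operatorname{osc}\mathbf M}\mid U_1=u\big]\ge2p-1-CT^{-2},\qquad|u|\le u_n.\tag{14}$$

Given $U_1=u$, we have $U_l=\rho_lu+W_l$, where $(W_l)$ is a centred Gaussian vector. By Lemma 8, its standard deviations are at most $C/T$. The vector

$$A_l=r_l(\rho_lu)+r_l'(\rho_lu)W_l$$

is Gaussian, and $|M_l-A_l|\le LW_l^2/2$. Replacing $\mathbf M$ by $A$ therefore changes the left side of (14) by $O(k/T)$. Lemma 9 applied to $TA$ gives
$$\psi\big(2T\sqrt{\mathbb EQ(A)}\big)\ge2p-1-o(1).$$
By Minkowski's inequality, uniformly in $|u|\le u_n$,

$$\mathbb E[Q(\mathbf M)\mid U_1=u]^{1/2}\le\sqrt{\mathbb EQ(A)}+CT^{-2}\le\frac{c_p+o(1)}{2T}.$$

As in Lemma 8, the region $|U_1|>u_n$ contributes $O(T^{-4})$ to $\mathbb EQ(\mathbf M)$. Hence, uniformly over samples and accepted $k$-tuples,

$$\frac1k\sum_{l=1}^k\|M_l-\bar M\|^2\le\frac{c_p^2+o(1)}{4T^2}.\tag{15}$$

Finally, we use Maurey's sampling argument. Draw $M_1,\dots,M_k$ independently from the accepted modes on the boundary of the ball, with the weights that represent $\widehat M$. The left side of (15) has expectation $(1-1/k)\varrho^2$. Let $n\to\infty$ and then $k\to\infty$ to obtain $\limsup_n T\sup\varrho\le c_p/2$. Since $T\sim\sqrt{2\log n}$, (13) proves (i). ∎

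### 5.3. Application: estimation and confidence intervals at a fixed curve

The results of Mekkaoui et al. (2023) concern a fixed curve $x$. The lower bounds hold there as well.

**COROLLARY 1:** Under the assumptions of Theorem 2, let $x$ have a non-zero projection on $\operatorname{span}(e_1,e_2)$. Let $w_n$ equal $(\log n)^{-1/2}$, $(\log n)^{-1/4}$ or $1$, according as $p>1/2$, $p=1/2$ or $p<1/2$. Then, for large $n$:

(a) every estimator of $M(x)$ has maximal mean absolute error over $\mathcal P$ at least $cw_n$;

(b) for fixed $\xi<1/2$, every interval covering $M(x)$ with probability at least $1-\xi$ throughout $\mathcal P$ has maximal expected length at least $cw_n$.

**PROOF:** Choose $\theta_1$ and $\theta^\perp$ so that $\langle\theta_1,x\rangle=0$. Then $\langle\theta^\perp,x\rangle\ne0$. The two models of Section 5.1 satisfy
$$|M_1(x)-M_2(x)|=|r(s\langle\theta^\perp,x\rangle)|\ge cw_n,$$
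and their sample laws are at total variation distance $o(1)$. Part (a) follows as in (10). For (b), under the first model the interval contains both values with probability at least $1-2\xi-o(1)$. ∎

**REMARK 1:** With normal errors, these models have a Lipschitz conditional density, a non-degenerate mode, a constant response probability given the index, and small-ball probabilities of order $h$ along the index. They thus meet the regularity conditions on the model in Mekkaoui et al. (2023). No rule for selecting $\theta$ can give polynomial rates uniformly under those conditions. Such an extension needs a further assumption, for example missingness at random given the whole curve.
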